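\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\diam}{diam}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{More Rights, Later Exercise: Sharp Bounds for\\ Optimal Multiple Stopping under $g$-expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a contract with $L$ exercise rights and refracting period $\delta$. Under a sublinear $g$-expectation, Li showed that its holder never has to wait longer than the holder of a single right. We determine what remains of this property under ambiguity aversion. Let $g$ be a deterministic, time-independent Lipschitz generator with $g(0)=0$. For concave $g$, we compute exactly the fraction of the value that can be kept by a holder who never waits longer, in the worst case over all continuous rewards and all horizons. It is given by a recursion involving the Black--Scholes formula. For $\kappa$-ignorance, it equals $\frac12+\Phi(-\kappa\sqrt\delta)$ when $L=2$ and is asymptotic to $\exp(2\kappa^2\delta-2\kappa\sqrt{2\delta\log L})$ as $L\to\infty$. Without assuming concavity, no value is ever lost if and only if $g$ is subadditive. Finally, for concave nonlinear $g$, the value is nondecreasing and the value per right is nonincreasing in the number of rights, and in the limit of many rights and long horizons these are the only restrictions.
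\end{abstract}

\textbf{Key words}: optimal multiple stopping, ambiguity aversion, $g$-expectation, sharp inequality

\textbf{MSC-classification}: 60G40, 60H10

\section{Introduction}

A swing option may be exercised $L$ times, with a refracting period $\delta>0$ between two exercises. Under a single probability measure, its valuation reduces to $L$ ordinary stopping problems (see \cite{CT}), and two qualitative facts describe the solution. First, more rights lead to earlier exercise: whenever the holder of one right should stop, so should the holder of several. Thus the exercise region of the American option can be reused for the swing option. Second, each additional right is worth no more than the previous one. We refer to \cite{CT}, \cite{MH} for the classical theory and to \cite{A} for a recent analysis of the ordered exercise boundaries of the put.

Under Knightian uncertainty, the linear expectation is replaced by the $g$-expectation of Peng \cite{P}. Concave generators describe ambiguity aversion, the standard example being the $\kappa$-ignorance $g(z)=-\kappa|z|$ of \cite{CE}. The single stopping problem in this setting is solved in \cite{CR}, and the multiple stopping problem by Li \cite{L}. The reduction to single stopping has since been extended to more general nonlinear evaluations in \cite{GQY}, and a pathwise duality for subadditive evaluations is developed in \cite{LSSS}.

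Proposition 4.2 of \cite{L} proves the first of the above facts for sublinear $g$. However, a generator which is both sublinear and concave is linear, so this result does not cover any strictly ambiguity-averse investor. We are not aware of a later result that does. Our aim is to find out exactly how much of it survives. Call a strategy \emph{early} if each right is used no later than a holder of one right, becoming free at the same moment, would use it. Let $W^L$ be the best value of an early strategy and $Y^L$ the unrestricted value. Li's result gives $W^L=Y^L$ for sublinear $g$.

Our main result is Theorem \ref{exact}. For every concave Lipschitz generator $g=g(z)$ with $g(0)=0$, the infimum of $W^L_0/Y^L_0$ over all continuous rewards and all horizons is the number $\gamma_L$ defined by
\[
\gamma_1=1,\qquad k\gamma_k=1+(k-1)E\big[\min(e^{v\chi-v^2/2},\gamma_{k-1})\big].
\]
Here $\chi$ is standard normal and $v/\sqrt\delta$ is the diameter of the set of drifts that the investor considers possible. For $\kappa$-ignorance, $v=2\kappa\sqrt\delta$ and
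\[
\gamma_L\sim\exp\big(2\kappa^2\delta-2\kappa\sqrt{2\delta\log L}\big),\qquad L\to\infty .
\]
Hence, however small $\kappa$ and $\delta$ are, every early strategy may lose almost all the value of a large contract. On the other hand, the fraction that can always be kept decays more slowly than any power of $L$.

The lower bound on $W^L$ also holds for random generators, under conditions which cover both the concave and the sublinear ones. For the latter it gives back $W^L=Y^L$. Li's argument uses subadditivity, and we replace it by a sharp inequality that limits the failure of subadditivity during one refracting period. This inequality is proved by constructing a special function, in the manner of Burkholder \cite{B}. For the matching example, we build a reward which offers a sequence of baits. The holder of one right should accept each of them, but accepting it makes a larger holder miss a prize that falls inside the refracting period. The prizes add up to a riskless total, and the baits do not.

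We then give two further results. Among generators $g=g(z)$, subadditivity is necessary as well as sufficient for $W^L_0=Y^L_0$ to hold for all rewards. Moreover, the second classical fact also breaks down for every concave nonlinear $g=g(z)$. The limiting shapes $\psi$ of the value as a function of the number of rights need not be concave: they are exactly the nondecreasing functions for which $\psi(x)/x$ is nonincreasing. The extremal rewards in this paper are path dependent and have long horizons. We do not determine the best constants for a fixed horizon.

Section 2 contains the setting and the lower bound. The extremal reward is constructed in Section 3. The role of the generator and the dependence on the number of rights are treated in Section 4.

\section{Early strategies: the lower bound}

Let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\cF,P_0)$ with augmented natural filtration $(\cF_t)_{t\ge0}$, and fix $\delta>0$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. The following assumption is in force throughout.

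\begin{assumption}\label{lip}
The generator $g:\Omega\times[0,\infty)\times\mathbb R^d\to\mathbb R$ is progressively measurable, $g(t,0)=0$, and $|g(t,z)-g(t,z')|\le\kappa|z-z'|$ for a constant $\kappa>0$.
\end{assumption}

We write $g=g(z)$ when $g$ depends on neither $\omega$ nor $t$. For $\xi\in L^2(\cF_T)$, the conditional $g$-expectation is defined by the backward stochastic differential equation (BSDE)
\[
\cE_t[\xi]=\xi+\int_t^Tg(s,Z_s)ds-\int_t^TZ_sdB_s ,
\]
and $\cE=\cE_0$. It does not depend on the choice of $T$. It is monotone, time consistent, local, translation invariant and continuous in $L^2$, and it obeys the comparison theorem (see \cite{EPQ}, \cite{P}). In particular, if $dR_t=-D_tdt+\zeta_tdB_t$ between bounded stopping times $\sigma\le\tau$, with $R$ bounded, $\zeta$ square integrable and $D_t\ge g(t,\zeta_t)$, then $R_\sigma\ge\cE_\sigma[R_\tau]$.

A \emph{reward} is an adapted, continuous, nonnegative process $X$ with $\sup_tX_t\in L^2$ which vanishes from some finite horizon $T$ on. The horizon may depend on the reward. A \emph{strategy} with $k$ rights from time $t$ is a vector of stopping times $(\tau_1,\dots,\tau_k)$ with $\tau_i\ge\tau_{i-1}+\delta$ for all $i$, where $\tau_0:=t-\delta$. Set $Y^0=0$ and
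\[
Y^k_t=\esssup_{(\tau_1,\dots,\tau_k)}\cE_t\Big[\sum_{i=1}^kX_{\tau_i}\Big],\qquad N^k_t=\cE_t[Y^k_{t+\delta}].
\]
We use the following facts from \cite[Lemma 3.4, Theorem 3.5 and Remark 3.8]{L}, which rest on \cite{CR}.

\begin{proposition}[\cite{L}]\label{known}
For $k\ge1$, the processes $Y^k$ and $N^k$ have continuous versions with square integrable suprema. The process $Y^k$ solves the reflected BSDE with generator $g$ and obstacle $X+N^{k-1}$, and it is the smallest $g$-supermartingale above this obstacle. If
\[
\sigma_k^*(\sigma)=\inf\{s\ge\sigma:Y^k_s=X_s+N^{k-1}_s\},
\]
then the strategy $\tau_i=\sigma^*_{k-i+1}(\tau_{i-1}+\delta)$, $i=1,\dots,k$, is optimal.
\end{proposition}

In particular, for every bounded stopping time $\sigma$, the process $Y^k$ is a $g$-martingale on $[\sigma,\sigma_k^*(\sigma)]$. Approximating $\sigma$ by stopping times with finitely many values, we also have $N^k_\sigma=\cE_\sigma[Y^k_{\sigma+\delta}]$.

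\begin{definition}
A strategy $(\tau_1,\dots,\tau_L)$ from time $t$ is called early if $\tau_i\le\sigma_1^*(\tau_{i-1}+\delta)$ for $i=1,\dots,L$. The essential supremum of $\cE_t[\sum_{i=1}^LX_{\tau_i}]$ over early strategies is denoted by $W^L_t$.
\end{definition}

In these terms, Proposition 4.2 of \cite{L} states that for sublinear $g$,
\begin{equation}\label{li}
Y^k\le Y^1+N^{k-1},
\end{equation}
and hence that the optimal strategy is early. We work under the following weaker conditions.

\begin{assumption}\label{star}
There is a constant $\rho\ge0$ such that, for all $t,z,z'$ and $\lambda\in[0,1]$,
\begin{description}
\item[(1)] $g(t,\lambda z)\ge\lambda g(t,z)$;
\item[(2)] $g(t,\lambda z+(1-\lambda)z')\le\lambda g(t,z)+(1-\lambda)g(t,z')+\rho\lambda(1-\lambda)|z-z'|$.
\end{description}
\end{assumption}

Condition (1) says that $-g$ is star-shaped in the sense of \cite{LRZ}. By comparison, it gives
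\begin{equation}\label{scale}
\cE_\sigma[\lambda\xi]\ge\lambda\cE_\sigma[\xi]\quad(0\le\lambda\le1),\qquad
\cE_\sigma[\lambda\xi]\le\lambda\cE_\sigma[\xi]\quad(\lambda\ge1).
\end{equation}

\begin{remark}\label{rho}
Condition (1) holds if $g$ is concave or positively homogeneous. Condition (2) always holds with $\rho=2\kappa$, and it holds with $\rho=0$ if $g$ is convex. If $g=g(z)$ is concave, it holds with $\rho=\diam\Theta$, where
\[
\Theta=\{\theta\in\mathbb R^d:\sup_z(g(z)-\theta\cdot z)<\infty\}.
\]
Indeed, supergradients $\theta,\theta'$ of $g$ at $z,z'$ belong to $\Theta$. Bounding $g(\lambda z+(1-\lambda)z')$ by the two tangent planes, with weights $\lambda$ and $1-\lambda$, leaves the error $\lambda(1-\lambda)(\theta-\theta')\cdot(z'-z)$.
\end{remark}

We now define the constants. For $v,b\ge0$ and a standard normal variable $\chi$, let
\begin{equation}\label{f}
f_v(b)=E\big[\min(e^{v\chi-v^2/2},b)\big]=\inf_{x\in\mathbb R}\{\Phi(x-v)+b\Phi(-x)\}.
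\end{equation}
The second equality is a known variational form of the Black--Scholes formula (cf.\ \cite{T}). It holds because the expression in braces is $E[e^{v\chi-v^2/2}I_{\{\chi\le x\}}+bI_{\{\chi>x\}}]$. For $v,b>0$, the infimum is attained at $x=v/2+v^{-1}\log b$. Set
\begin{equation}\label{gamma}
\gamma_1(v)=1,\qquad\gamma_k(v)=\frac{1+(k-1)f_v(\gamma_{k-1}(v))}{k},\quad k\ge2.
\end{equation}

\begin{lemma}\label{const}
The numbers $\gamma_k(v)\in[1/k,1]$ are continuous in $v$ and nonincreasing in $k$. We have $\gamma_k(0)=1$ and $\gamma_2(v)=\frac12+\Phi(-v/2)$. For fixed $v>0$,
\[
\gamma_L(v)=(1+o(1))\exp\big(v^2/2-v\sqrt{2\log L}\big),\qquad L\to\infty.
\]
\end{lemma}

\begin{proof}
The function $f_v(b)$ takes values in $[0,1]$, is jointly continuous and is nondecreasing in $b$. Moreover, $f_v(1)=2\Phi(-v/2)$. Since $1-\gamma_k=(1-\frac1k)(1-f_v(\gamma_{k-1}))$, all statements but the last follow by induction.

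Let $v>0$ and $\Pi(b)=b-f_v(b)=E[(b-e^{v\chi-v^2/2})^+]$, which is positive and increasing for $b>0$. Equation \eqref{gamma} reads
\begin{equation}\label{diff}
k(\gamma_{k-1}-\gamma_k)=(k-1)\Pi(\gamma_{k-1})-(1-\gamma_{k-1}).
\end{equation}
Thus $\frac12\Pi(\gamma_L)\le\gamma_{k-1}-\gamma_k+\frac1k$ for $2\le k\le L$. Summing gives $(L-1)\Pi(\gamma_L)\le2(1+\log L)$, and so $\gamma_L\to0$. Taking $k=L+1$ in \eqref{diff} gives $L\Pi(\gamma_L)\ge1-\gamma_L$. Therefore
\[
\log\Pi(\gamma_L)=-\log L+O(\log\log L).
\]
A change of variables shows that
\[
\Pi(e^{v^2/2-vy})=\int_0^\infty(e^{vr}-1)\varphi(y+r)dr\sim\frac{v\varphi(y)}{y^2},\qquad y\to\infty.
\]
Writing $\gamma_L=e^{v^2/2-vy_L}$, we obtain $y_L^2=2\log L+O(\log\log L)$. Hence $y_L=\sqrt{2\log L}+o(1)$.
\end{proof}

The next lemma says that the value per right is nonincreasing.

\begin{lemma}\label{avg}
Under condition (1) of Assumption \ref{star}, we have $(k-1)Y^k\le kY^{k-1}$ for all $k\ge1$. Consequently,
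\[
Y^{k-1}\le(k-1)Y^1\quad\text{and}\quad Y^k\le Y^1+Y^{k-1}.
\]
\end{lemma}

\begin{proof}
The case $k=1$ is trivial. Let $k\ge2$ and suppose that $\frac{k-2}{k-1}Y^{k-1}\le Y^{k-2}$. Then \eqref{scale} gives $(k-2)N^{k-1}\le(k-1)N^{k-2}$. Since $N^{k-1}\le Y^{k-1}$, it follows that
\[
(k-1)(X+N^{k-1})\le(k-1)(X+N^{k-2})+N^{k-1}\le kY^{k-1}.
\]
By \eqref{scale}, $\frac k{k-1}Y^{k-1}$ is a $g$-supermartingale. It dominates $X+N^{k-1}$, and hence it dominates $Y^k$. The consequences follow from $Y^k-Y^{k-1}\le Y^{k-1}/(k-1)\le Y^1$.
\end{proof}

The following inequality is our substitute for subadditivity.

\begin{lemma}\label{key}
Let Assumption \ref{star} hold and put $v=\rho\sqrt\delta$. Let $\sigma$ be a bounded stopping time and $m\ge1$ a constant. If $\xi,\eta\in L^2(\cF_{\sigma+\delta})$ satisfy $0\le\eta\le m\xi$, then for every $b\ge0$,
\[
\cE_\sigma[\xi]+b\,\cE_\sigma[\eta]\ge\frac{1+mf_v(b)}{m+1}\,\cE_\sigma[\xi+\eta].
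\]
\end{lemma}

\begin{proof}
By continuity in $v$, we may assume $\rho>0$. Replacing $(\xi,\eta)$ by $(\xi\wedge n+\frac2n,\eta\wedge n+\frac1n)$ and letting $n\to\infty$, we may also assume that $\xi,\eta$ are bounded and that $\varepsilon\le\eta\le m\xi-\varepsilon$ for some $\varepsilon>0$. Put $U^1_t=\cE_t[\xi]$ and $U^2_t=\cE_t[\eta]$, and let $Z^1,Z^2$ be the integrands in their BSDEs. By \eqref{scale}, $\varepsilon\le U^2\le mU^1-\varepsilon$. So $(U^1,U^2)$ stays in a compact subset of the open cone $\mathcal C=\{(u_1,u_2):0<u_2<mu_1\}$.

\emph{Step 1. The special function.} For $s,x\in\mathbb R$, set
\[
a_1=\frac{1+m\Phi(x-s)}{m+1},\qquad a_2=\frac{m\Phi(-x)}{m+1},
\]
\[
A_1=\partial_x\log a_1>0,\qquad A_2=-\partial_x\log a_2>0,\qquad J=A_1+A_2,\qquad\pi=A_2/J.
\]
For fixed $s$, the function $x\mapsto\log(a_1/a_2)$ increases from $-\log m$ to $\infty$, with derivative $J$. Hence the equations
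\begin{equation}\label{G}
u_1=Ga_1,\qquad u_2=Ga_2
\end{equation}
define smooth functions $G$ and $x$ of $(s,u_1,u_2)\in\mathbb R\times\mathcal C$. The function $G$ is homogeneous of degree one in $(u_1,u_2)$. Since $a_1,a_2\le1$, and $a_1+a_2=1$ when $s=0$, we have
\[
G\ge\max(u_1,u_2),\qquad G(0,u_1,u_2)=u_1+u_2.
\]
Let $y=\log(u_1/u_2)$. Differentiating \eqref{G} gives
\[
d\log u_1=d\log G+A_1(dx-ds),\qquad d\log u_2=d\log G-A_2dx.
\]
Thus $J\,dx=dy+A_1ds$. With subscripts on $G$ denoting partial derivatives, we get
\begin{equation}\label{first}
u_1G_1=\pi G,\qquad u_2G_2=(1-\pi)G,\qquad G_s=\pi(1-\pi)JG.
\end{equation}
Furthermore,
\[
\frac\pi{1-\pi}=\frac{A_2}{A_1}=\frac{a_1}{a_2}\,\frac{\varphi(x)}{\varphi(x-s)}=e^{y-sx+s^2/2}.
\]
Regarding $\pi$ as a function of $(s,y)$, we find $\partial_y\pi=\pi(1-\pi)(1-s/J)$. Differentiating \eqref{first} once more yields
\begin{equation}\label{second}
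u_1^2G_{11}=u_2^2G_{22}=-u_1u_2G_{12}=\big(\partial_y\pi-\pi(1-\pi)\big)G=-\pi(1-\pi)\frac sJG.
\end{equation}

\emph{Step 2. A $g$-supermartingale.} For $t\in[\sigma,\sigma+\delta]$, put
\[
s_t=\rho\sqrt{\sigma+\delta-t},\qquad R_t=G(s_t,U^1_t,U^2_t),\qquad\zeta^i_t=\frac{R_t}{U^i_t}Z^i_t .
\]
The process $s_t$ is absolutely continuous with derivative $-\rho^2/(2s_t)$. By It\^o's formula, \eqref{first} and \eqref{second}, we have $dR_t=-D_tdt+\zeta_tdB_t$, where $\zeta=\pi\zeta^1+(1-\pi)\zeta^2$ and
\[
D=\pi\frac R{U^1}g(t,Z^1)+(1-\pi)\frac R{U^2}g(t,Z^2)
+\pi(1-\pi)\Big(\frac{\rho^2JR}{2s}+\frac{s|\zeta^1-\zeta^2|^2}{2JR}\Big).
\]
The last bracket is at least $\rho|\zeta^1-\zeta^2|$, by the inequality of arithmetic and geometric means. As $U^i\le R$, condition (1) gives $\frac R{U^i}g(t,Z^i)\ge g(t,\zeta^i)$. Condition (2) now implies $D\ge g(t,\zeta)$.

By compactness, $R$ is bounded and $\zeta$ is square integrable. Since $R_{\sigma+\delta}=\xi+\eta$, comparison gives $R_\sigma\ge\cE_\sigma[\xi+\eta]$. Finally, $s_\sigma=v$, so \eqref{G} and \eqref{f} give
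\[
U^1_\sigma+bU^2_\sigma=R_\sigma\,\frac{1+m\big(\Phi(x-v)+b\Phi(-x)\big)}{m+1}\ge R_\sigma\,\frac{1+mf_v(b)}{m+1}.
\]
\end{proof}

We can now extend \eqref{li}, which is the case $\rho=0$, $b=1$ of the following result.

\begin{proposition}\label{step}
Let Assumption \ref{star} hold and put $v=\rho\sqrt\delta$. For $k\ge2$, $b\ge0$ and every bounded stopping time $\sigma$,
\[
Y^1_\sigma+bN^{k-1}_\sigma\ge\frac{1+(k-1)f_v(b)}k\,Y^k_\sigma .
\]
\end{proposition}

\begin{proof}
Set $\nu=\sigma_k^*(\sigma)\wedge(\sigma+\delta)$, $\xi=Y^1_\nu$ and $\eta=\cE_\nu[Y^{k-1}_{\sigma+\delta}]$. By the supermartingale property and Lemma \ref{avg}, $0\le\eta\le Y^{k-1}_\nu\le(k-1)\xi$.

We claim that $Y^k_\nu\le\xi+\eta$. On $\{\nu=\sigma+\delta\}$, this is Lemma \ref{avg}. On the complement, since $\nu\le\sigma+\delta\le\nu+\delta$,
\[
Y^k_\nu=X_\nu+\cE_\nu\big[\cE_{\sigma+\delta}[Y^{k-1}_{\nu+\delta}]\big]\le\xi+\eta.
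\]
Hence $Y^k_\sigma=\cE_\sigma[Y^k_\nu]\le\cE_\sigma[\xi+\eta]$. We also have $Y^1_\sigma\ge\cE_\sigma[\xi]$ and $N^{k-1}_\sigma=\cE_\sigma[\eta]$. It remains to apply Lemma \ref{key} with $m=k-1$.
\end{proof}

\begin{theorem}\label{lower}
Let Assumption \ref{star} hold. For every reward, every $L\ge1$ and $t\ge0$,
\[
W^L_t\ge\gamma_L(\rho\sqrt\delta)\,Y^L_t .
\]
\end{theorem}

\begin{proof}
Consider the following early rule: a holder who becomes free at time $\sigma$ with $k$ rights exercises at $\tau=\sigma_1^*(\sigma)\wedge\sigma_k^*(\sigma)$. Let $\Sigma_k(\sigma)$ be her total reward. We prove by induction on $k$ that
\[
\cE_\sigma[\Sigma_k(\sigma)]\ge\gamma_kY^k_\sigma
\]
for all bounded stopping times $\sigma$. For $k=1$, there is equality. For $k\ge2$, the induction hypothesis and \eqref{scale} give
\[
\cE_\tau[\Sigma_k(\sigma)]=X_\tau+\cE_\tau\big[\cE_{\tau+\delta}[\Sigma_{k-1}(\tau+\delta)]\big]\ge X_\tau+\gamma_{k-1}N^{k-1}_\tau .
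\]
On $\{\tau=\sigma_k^*(\sigma)\}$, the right side is at least $\gamma_{k-1}Y^k_\tau\ge\gamma_kY^k_\tau$. On $\{\tau=\sigma_1^*(\sigma)\}$, we have $X_\tau=Y^1_\tau$, and Proposition \ref{step} with $b=\gamma_{k-1}$ shows that it is again at least $\gamma_kY^k_\tau$. Since $Y^k$ is a $g$-martingale on $[\sigma,\tau]$, we conclude from \eqref{scale} that
\[
\cE_\sigma[\Sigma_k(\sigma)]\ge\cE_\sigma[\gamma_kY^k_\tau]\ge\gamma_kY^k_\sigma .
\]
\end{proof}

\section{Early strategies: the worst-case reward}

In this section, we show that the constant in Theorem \ref{lower} cannot be improved. The construction only requires that the investor considers two different drifts possible.

\begin{assumption}\label{two}
There are $\theta^-\ne\theta^+$ in $\mathbb R^d$ and a constant $C\ge0$ such that
\[
g(t,z)\le\min(\theta^-\cdot z,\theta^+\cdot z)+C\quad\text{for all }t,z.
\]
\end{assumption}

Put $\mu=|\theta^+-\theta^-|$ and $\beta_t=\mu^{-1}(\theta^+-\theta^-)\cdot(B_t-\theta^-t)$. For a progressively measurable process $\alpha$ with values in $\{0,1\}$, let $P^\alpha$ be the measure on $\cF_T$ with Girsanov kernel $\theta^-+\alpha_t(\theta^+-\theta^-)$. Under $P^\alpha$, the process $\beta_t-\mu\int_0^t\alpha_sds$ is an $(\cF_t)$-Brownian motion. By comparison,
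\begin{equation}\label{prior}
\cE_t[\xi]\le E^\alpha_t[\xi]+CT,\qquad\xi\in L^2(\cF_T).
\end{equation}
We write $P^-$ and $P^+$ for the measures with $\alpha\equiv0$ and $\alpha\equiv1$.

Our rewards are sums of pulses. A \emph{pulse} of height $H$ on $[a,a']$ is the continuous process which vanishes outside $(a,a')$, equals $H$ at the midpoint (its \emph{peak}) and is affine on both halves. The height will always be $\cF_a$-measurable, so that the pulse is adapted.

\begin{theorem}\label{upper}
Let Assumption \ref{two} hold, let $L\ge2$ and let $\gamma>\gamma_L(\mu\sqrt\delta)$. Then there is a bounded reward with $Y^L_0>0$ and $W^L_0\le\gamma Y^L_0$.
\end{theorem}

\begin{proof}
\emph{Step 1. Parameters.} Fix $0<h<\delta/5$ and $0<\varepsilon<1/(L+2)$. Put $v=\mu\sqrt{\delta-5h}$ and $\gamma_k=\gamma_k(v)$. For $k\ge2$, let $x_k$ attain the infimum in \eqref{f} for $b=\gamma_{k-1}$, and let $x_1=0$. Set
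\[
p_k=\Phi(x_k-v),\qquad q_k=\Phi(x_k),\qquad c_k=1+(k-1)p_k+(L+2)\varepsilon .
\]
By \eqref{gamma}, $k\gamma_k=1+(k-1)p_k+(1-q_k)(k-1)\gamma_{k-1}$ for $k\ge2$. Hence
\begin{equation}\label{unroll}
L\gamma_L=\sum_{k=1}^L\big(1+(k-1)p_k\big)\prod_{j=k+1}^L(1-q_j).
\end{equation}
Choose $\ell>0$ with $\Phi(-\mu\sqrt\ell/2)\le\varepsilon$. For $n\ge0$, put $t_n=n(\delta+\ell)$ and call $[t_n,t_{n+1}]$ round $n$. In each round, consider the events
\begin{align*}
H_n&=\{\beta_{t_n+h}-\beta_{t_n}>\mu h+\sqrt h\,\Phi^{-1}(1-\varepsilon)\},\\
A_{n,k}&=\{\beta_{t_n+\delta-2h}-\beta_{t_n+3h}>(v-x_k)\sqrt{\delta-5h}\},\\
K_n&=\{\beta_{t_{n+1}}-\beta_{t_n+\delta}<\mu\ell/2\}.
\end{align*}
Under $P^\pm$, each of them is independent of the past at the beginning of its interval, and
\[
P^+(H_n)=\varepsilon,\quad P^-(A_{n,k})=p_k,\quad P^+(A_{n,k})=q_k,\quad P^-(K_n^c)\le\varepsilon,\quad P^+(K_n)\le\varepsilon .
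\]
Choose $n_0$ so large that a binomial variable with parameters $(n_0,\varepsilon)$ is smaller than $L$ with probability at most $\varepsilon$. Finally, put $T=t_{n_0+L}$ and $\Lambda=1+CT/\varepsilon$.

\emph{Step 2. The reward.} At the beginning of a round, the market is \emph{closed}, \emph{safe}, or at a \emph{level} $k\in\{1,\dots,L\}$. It starts at level $L$, and level $0$ means closed. The rules for round $n$ are as follows.
\begin{description}
\item[(a)] A closed market pays nothing and stays closed.
\item[(b)] A safe market pays a \emph{prize}, namely a pulse of height $1$ on $[t_n+\delta-2h,t_n+\delta]$, and stays safe.
\item[(c)] At level $k$, if $H_n$ fails, nothing is paid and the level is unchanged.
\item[(d)] At level $k$, if $H_n$ occurs, the round is \emph{active}. It pays a \emph{bait}, namely a pulse of height $c_k$ on $[t_n+h,t_n+3h]$. It also pays a prize on $[t_n+\delta-2h,t_n+\delta]$, of height $k$ on $A_{n,k}$ and of height $1$ otherwise. The market is then closed on $A_{n,k}$, safe on $A_{n,k}^c\cap K_n$, and at level $k-1$ on $A_{n,k}^c\cap K_n^c$.
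\end{description}
A market which is still at some level at time $t_{n_0}$ becomes safe, and nothing is paid after $T$. Let $X$ be $\Lambda$ times the sum of all pulses. This is a reward, and $X\le\Lambda(L+1)$.

Suppose that the holder exercises at the peaks of the prizes as long as she has rights. If the market closes through $A_{n,k}$, she collects $L-k$ prizes of height $1$ and one of height $k$. In every other case, she collects $L$ prizes of height $1$. Her total reward is $\Lambda L$ on every path, so
\begin{equation}\label{sure}
Y^L_0\ge\Lambda L.
\end{equation}

\emph{Step 3. The holder of one right accepts every bait.} Put $u=t_n+2h$ and $u'=t_n+3h$. We work on the $\cF_u$-measurable event that round $n$ is active at level $k$. Let $\tau\ge u$ be a stopping time. On $\{\tau\le u'\}$, we have $\cE_{u'}[X_\tau]=X_\tau\le\Lambda c_k$. On $\{\tau>u'\}$,
\[
X_\tau\le\Lambda\big(1+(k-1)I_{A_{n,k}}+(L+1)I_{K_n^c}\big).
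\]
There, \eqref{prior} with the measure $P^-$ gives
\[
\cE_{u'}[X_\tau]\le\Lambda\big(1+(k-1)p_k+(L+1)\varepsilon\big)+CT\le\Lambda c_k .
\]
Thus $\cE_u[X_\tau]\le\Lambda c_k=X_u$. This proves that $Y^1=X$ at the peak of every bait.

\emph{Step 4. Early strategies miss the prizes.} Let $(\tau_1,\dots,\tau_L)$ be an early strategy from time $0$. It can avoid a bait by spending a right shortly before an active round, but active rounds are too hard to foresee. Indeed, let
\[
M=\bigcup_{i=1}^L\bigcup_{n<n_0}\big(\{t_n-\delta<\tau_i<t_n\}\cap H_n\big).
\]
For fixed $i$, the events $\{t_n-\delta<\tau_i<t_n\}\in\cF_{t_n}$ are disjoint. Hence $P^+(M)\le L\varepsilon$.

Outside $M$, the strategy collects nothing from the prize of any active round. To see this, suppose that round $n$ is active and $t_n+\delta-2h<\tau_i<t_n+\delta$. Then $\tau_{i-1}<t_n$. Outside $M$ this forces $\tau_{i-1}+\delta\le t_n$, which is also true when $i=1$. By Step 3,
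\[
\sigma_1^*(\tau_{i-1}+\delta)\le t_n+2h<\tau_i ,
\]
which is impossible for an early strategy.

\emph{Step 5. The value of an early strategy.} Let $M'$ be the event that the market ever becomes safe. On $M'$, either $K_n$ occurs in one of the at most $L$ active rounds, or fewer than $L$ of the events $H_0,\dots,H_{n_0-1}$ occur. Hence $P^+(M')\le(L+1)\varepsilon$.

Outside $M\cup M'$, only baits are collected. Each level has at most one bait, and each bait can be used only once. Level $j-1$ can be reached only if $A_{n,j}$ fails in the active round of level $j$. Therefore level $k$ is reached with $P^+$-probability at most $\prod_{j=k+1}^L(1-q_j)$. By \eqref{prior} with the measure $P^+$ and by \eqref{unroll},
\[
\frac1\Lambda\cE\Big[\sum_{i=1}^LX_{\tau_i}\Big]
\le\sum_{k=1}^Lc_k\prod_{j=k+1}^L(1-q_j)+L(L+1)(2L+1)\varepsilon+\varepsilon
\le L\gamma_L+C_L\varepsilon ,
\]
where $C_L$ depends only on $L$. Together with \eqref{sure}, this gives
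\[
W^L_0/Y^L_0\le\gamma_L(\mu\sqrt{\delta-5h})+C_L\varepsilon/L .
\]
By Lemma \ref{const}, the right side is below $\gamma$ when $h$ and $\varepsilon$ are small.
\end{proof}

Combining the two bounds gives our main result.

\begin{theorem}\label{exact}
Let $g=g(z)$ be concave and satisfy Assumption \ref{lip}, and let $\Theta$ be as in Remark \ref{rho}. For every $L\ge2$ and $\delta>0$,
\[
\inf_X\frac{W^L_0}{Y^L_0}=\gamma_L\big(\sqrt\delta\,\diam\Theta\big),
\]
where the infimum is over all rewards, with arbitrary finite horizon, such that $Y^L_0>0$. If $g$ is nonlinear, this number is smaller than $1$ and tends to $0$ as $L\to\infty$. For $g(z)=-\kappa|z|$, it equals $\frac12+\Phi(-\kappa\sqrt\delta)$ when $L=2$, and it is
\[
(1+o(1))\exp\big(2\kappa^2\delta-2\kappa\sqrt{2\delta\log L}\big)
\]
as $L\to\infty$ with $\kappa,\delta$ fixed.
\end{theorem}

\begin{proof}
The inequality $\ge$ follows from Theorem \ref{lower} and Remark \ref{rho}. If $g$ is linear, then $\diam\Theta=0$ and the reverse inequality is trivial. Otherwise, $g$ has two different supergradients, so $\diam\Theta>0$. Assumption \ref{two} holds for any two distinct points of $\Theta$. We apply Theorem \ref{upper} and let their distance tend to $\diam\Theta$. The remaining statements follow from Lemma \ref{const}, since $\Theta$ is the ball of radius $\kappa$ for $\kappa$-ignorance.
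\end{proof}

\begin{remark}
For concave nonlinear $g=g(z)$ and $\rho=\diam\Theta$, Proposition \ref{step} is also sharp, for every $k$ and $b$. Take $A=A_{0,k}$ as above, with an arbitrary $x$ in place of $x_k$. On $[\delta-2h,\delta]$, pay a pulse of height $\Lambda k$ on $A$ and $\Lambda$ on $A^c$. On $A^c$ only, repeat this pulse $k-1$ more times at intervals of $\delta$. Then $Y^k_0\ge\Lambda k$, while \eqref{prior} gives
\[
Y^1_0\le\Lambda\big(1+(k-1)\Phi(x-v)\big)+CT,\qquad N^{k-1}_0\le\Lambda(k-1)\Phi(-x)+CT .
\]
Now let $\Lambda\to\infty$, optimize over $x$, and let $h\to0$ and $\mu\to\diam\Theta$.
\end{remark}

\section{Some properties of the generator and the value function}

We first identify the generators for which early strategies lose nothing. Assumption \ref{star} is not needed here.

\begin{proposition}\label{iff}
Let $g=g(z)$ satisfy Assumption \ref{lip}, and fix $L\ge2$ and $\delta>0$. Then $W^L_0=Y^L_0$ for every reward if and only if $g$ is subadditive.
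\end{proposition}

\begin{proof}
Sufficiency follows from the argument of \cite[Proposition 4.2]{L}, which does not use homogeneity. If $g$ is subadditive, then so is $\cE_t$, by comparison. The sum of the $g$-supermartingales $Y^1$ and $N^{k-1}$ is therefore a $g$-supermartingale, and it dominates $X+N^{k-1}$. This gives \eqref{li}. Hence $\sigma_k^*\le\sigma_1^*$, and the optimal strategy is early.

Conversely, suppose that $g(z+z')>g(z)+g(z')$ for some $z,z'$. Let $\Delta=B_{\delta/2}-B_{\delta/4}$, so that $\cE[w\cdot\Delta]=g(w)\delta/4$ for every $w\in\mathbb R^d$. Truncating $z\cdot\Delta$ and $z'\cdot\Delta$ and adding constants, we find bounded functions $\xi\ge\eta\ge0$ of $\Delta$ with
\[
\cE[\xi+\eta]>\cE[\xi]+\cE[\eta].
\]
Since $g$ is deterministic, $\cE_{\delta/4}[\xi]$ is the constant $c=\cE[\xi]$. Let $X$ be the sum of $c(1-4t/\delta)^+$, a pulse of height $\xi$ on $[\delta/2,\delta]$, and a pulse of height $\eta$ on $[3\delta/2,2\delta]$.

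For every stopping time $\tau$, we have $\cE_{\delta/4}[X_\tau]\le c$, so $Y^1_0=X_0$. An early strategy thus has $\tau_1=0$ and collects at most $c+\eta$. On the other hand, the two peaks are $\delta$ apart. It follows that
\[
W^L_0\le\cE[\xi]+\cE[\eta]<\cE[\xi+\eta]\le Y^L_0 .
\]
\end{proof}

\begin{remark}
Without condition (1) of Assumption \ref{star}, Theorem \ref{lower} holds with no positive constant, even for $L=2$ and $\rho=0$. Let $d=1$ and $g(z)=(|z|-1)^+$. For $r>1$, put
\[
\nu=r\wedge\inf\{t\ge1:B_t-B_1=-1\},\qquad\xi=1+B_\nu-B_1 .
\]
As $g$ vanishes on $[-1,1]$, we have $\cE_1[\xi]=1$. Let $X$ be the sum of $(1-t)^+$ and pulses of height $\xi$ on $[r,r+\delta]$ and $[r+\delta,r+2\delta]$. As in the last proof, $Y^1_0=X_0$ and $W^2_0\le2$. Let $Q$ be the measure with Girsanov kernel $I_{[1,\nu]}$. Since $g(z)\ge(z-1)I_{[1,\nu]}(t)$, comparison gives
\[
Y^2_0\ge\cE[2\xi]\ge E^Q[2\xi-(\nu-1)]=2+E^Q[\nu-1].
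\]
This tends to infinity with $r$, because a Brownian motion with drift $1$ avoids $-1$ forever with positive probability.
\end{remark}

We now turn to the dependence of $Y^k_0$ on $k$. For linear $g$, it is concave. Indeed, one can merge a strategy with $k-1$ rights and a strategy with $k+1$ rights, and deal out the ordered exercise times alternately. This yields two strategies with $k$ rights and the same combined reward. For concave $g$, Lemma \ref{avg} only shows that $Y^k_0/k$ is nonincreasing. The next theorem shows that this is almost all that can be said.

\begin{theorem}\label{shape}
Let Assumption \ref{two} hold and $0<\varepsilon<1$. There is an integer $n$, depending only on $\varepsilon$ and $\mu\sqrt\delta$, with the following property. For every $L>n$ and every sequence $0\le a_1\le\dots\le a_L\le1$ such that $a_k/k$ is nonincreasing, there are a bounded reward and a constant $\Lambda>0$ with
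\[
a_k\le Y^k_0/\Lambda\le a_k+7\varepsilon\qquad\text{for all }n<k\le L .
\]
\end{theorem}

\begin{proof}
\emph{Step 1. The reward.} Put $v=\mu\sqrt{\delta/2}$. Since $\Phi(x-v)/\Phi(x)\to0$ as $x\to-\infty$, we can fix $x$ such that $p=\Phi(x-v)$ and $q=\Phi(x)$ satisfy $p\le\varepsilon^2q$. For $n=\lceil1/(\varepsilon q)\rceil$, we have
\begin{equation}\label{n}
1/n\le\varepsilon q,\qquad np\le2\varepsilon .
\end{equation}
Choose $\ell$ with $2\Phi(-\frac\mu2\sqrt{\ell/L})\le\varepsilon/L$. Let $\iota$ be the element of $\{1,\dots,L\}$ nearest to $\beta_{L\ell}/(\mu\ell)$, and put $c=a_\iota$. Nothing is paid before time $L\ell$. For $i\ge1$, round $i$ starts at $t_i=L\ell+2\delta(i-1)$, and we set
\[
A_i=\{\beta_{t_i+3\delta/4}-\beta_{t_i+\delta/4}>(v-x)\sqrt{\delta/2}\}.
\]
The market is open at the start, and a closed market pays nothing.
\begin{description}
\item[(a)] In round $i\le n$, an open market pays a bait of height $c/n$ on $[t_i,t_i+\delta/4]$. If $A_i$ occurs, it also pays a prize of height $1$ on $[t_i+3\delta/4,t_i+\delta]$ and a \emph{consolation} of height $c$ on $[t_i+\delta,t_i+5\delta/4]$, and then it closes.
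\item[(b)] In each round $i=n+1,\dots,n+L$, an open market pays a pulse of height $c/\iota$ on $[t_i,t_i+\delta/4]$.
\end{description}
Put $T=t_{n+L+1}$ and $\Lambda=1+CT/\varepsilon$, and let $X$ be $\Lambda$ times the sum of these pulses. Then $X\le\Lambda$.

\emph{Step 2. The lower estimate.} Let $n<k\le L$. If $\iota\ge k$, the holder takes every bait, and the consolation if there is one. This uses at most $n+1$ rights and gives at least $\Lambda c\ge\Lambda a_k$. If $\iota<k$, she takes the prize if there is one, and otherwise $k$ of the pulses in (b). This gives at least $\Lambda\min(1,ka_\iota/\iota)\ge\Lambda a_k$. Hence $Y^k_0\ge\Lambda a_k$.

\emph{Step 3. The upper estimate.} Fix a strategy with $k$ rights. Say that it takes bait $i$ if one of its exercise times lies in $(t_i,t_i+\delta/4)$. Let $\alpha=1$ on $[0,k\ell]$ and on $(t_i+\delta/4,t_i+3\delta/4]$ for each $i\le n$ such that bait $i$ is taken, and let $\alpha=0$ elsewhere. Under $P^\alpha$, the variable $\beta_{L\ell}$ is normal with mean $\mu k\ell$ and variance $L\ell$. Hence $P^\alpha(\iota\ne k)\le\varepsilon/L$.

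Let $\Lambda R_i$ be the reward collected from time $t_i$ on. We claim that
\[
E^\alpha_{t_i}[R_i]\le r_i:=a_k+\varepsilon+2p(n+1-i)\quad\text{on }\{\iota=k\},\qquad i=1,\dots,n+1 .
\]
For $i=n+1$, this holds because $R_{n+1}\le k\cdot a_k/k$. Suppose that it holds for $i+1$. We may assume that the market is open at $t_i$, and we condition on $\cF_{t_i+\delta/4}$. If bait $i$ is taken, the prize of this round is out of reach and $A_i$ has probability $q$. By \eqref{n}, the conditional expectation of $R_i$ is then at most
\[
a_k/n+qa_k+(1-q)r_{i+1}\le q(\varepsilon+a_k)+(1-q)r_{i+1}\le r_{i+1}.
\]
If bait $i$ is not taken, $A_i$ has probability $p$, and the conditional expectation is at most $2p+r_{i+1}=r_i$. This proves the claim.

By \eqref{n}, $r_1\le a_k+5\varepsilon$. Since $R_1\le L$ on every path, $E^\alpha[R_1]\le a_k+6\varepsilon$. Now \eqref{prior} gives $\cE[\Lambda R_1]\le\Lambda(a_k+7\varepsilon)$.
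\end{proof}

\begin{corollary}
Let $g=g(z)$ be concave and nonlinear and satisfy Assumption \ref{lip}. Let $\delta>0$ and let $\psi:(0,1]\to[0,1]$ satisfy $\psi(1)=1$. There is a sequence of rewards, indexed by $L$ and with arbitrary finite horizons, along which
\[
Y_0^{\lceil Lx\rceil}\big/Y_0^L\to\psi(x)\qquad\text{for all }x\in(0,1],
\]
if and only if $\psi$ is nondecreasing and $\psi(x)/x$ is nonincreasing.
\end{corollary}

\begin{proof}
Necessity follows from $Y^{k-1}\le Y^k$ and Lemma \ref{avg}. For sufficiency, apply Theorem \ref{shape} to $a_k=\psi(k/L)$, with $\varepsilon=\varepsilon_L$ tending to $0$ so slowly that $n/L\to0$. It remains to note that
\[
\psi(x)\le a_{\lceil Lx\rceil}\le\psi(x)\frac{\lceil Lx\rceil}{Lx}.
\]
\end{proof}

For instance, $\psi(x)=\max(x,\frac12)$ occurs under $\kappa$-ignorance for every $\kappa,\delta>0$. In such a contract, the first thousandth of the rights carries about half of the value. The further rights up to $L/2$ add almost nothing, and the remaining ones double the value.

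\end{document}
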